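# Multi-Agent Online Optimization with Arbitrary Delays: Self-Tuning, Sharp Constants, and Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization by agents that have no global clock and exchange gradients asynchronously. The adaptive method of Hsieh, Iutzeler, Malick and Mertikopoulos has regret $2R\sqrt{\Lambda_T}$ plus a term that grows with the maximum delay, where $\Lambda_T$ is the cumulative lag and $R^2$ bounds the regularizer $h$. Their guarantee assumes bounded delays, bounded gradients and in-order delivery. We remove all three assumptions together with the additive term, so messages may be late, reordered or lost.

With one scalar attached to each gradient, we obtain regret $(2R+D)\sqrt{\Lambda_T}$ on any domain of diameter $D$. On a Euclidean ball we obtain $D\sqrt{\Lambda_T}$, and this constant is exactly optimal. With logarithmically many scalars, the regret against every comparator $u$ is at most $(H+7D^{3/5}H^{2/5})\sqrt{\Lambda_T}$, where $H=\max\{D,\sqrt{2h(u)}\}$. For $h(u)\gg D^2$, this matches the bound of the best learning rate in hindsight, constant included. The same technique gives dynamic regret $15\sqrt{(D^2+2DP)\Lambda_T}$ against every path of length $P$.

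## 1. Introduction

When several agents serve a common stream of requests, each acts on whatever feedback has reached it. The appropriate learning rate depends on how much feedback is missing, and an agent without a global clock cannot observe this.

Hsieh et al. (2022) measured the missing feedback by the cumulative lag $\Lambda_T$, defined in Section 2. Their algorithm AdaDelay-Dist estimates the lag from received messages. Their main adaptive theorem (Section 4.2 of their paper) states that, with a parameter $\beta>0$,

$$
\mathrm{Reg}_T(u)\le 2R\sqrt{\Lambda_T}+2R\sqrt\beta+\frac{R}{\sqrt\beta}\,G^2(2\tau+1)^2\qquad\text{whenever } h(u)\le R^2. \tag{1}
$$

The theorem assumes that gradient norms are at most $G$, that delays are at most $\tau$, and that no gradient reaches an agent before the gradients used to produce it.

Even for the best $\beta$, which depends on $G$ and $\tau$, the additive part of (1) equals $2\sqrt2\,RG(2\tau+1)$. If the first message is lost and all others arrive immediately, then $\Lambda_T\le3G^2T$, yet (1) is linear in $T$.

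**Contributions and closest earlier work.** Our results have three themes.

The first is **arbitrary feedback**. We tune the algorithm by the regret observed so far. One missing message can change an estimate of the lag through many pairs of rounds, but it changes the observed regret through a single term. This leads to bounds proportional to $\sqrt{\Lambda_T}$ for every feedback pattern, norm and regularizer (Theorem 2). The approach comes from regret matching. Flaspohler et al. (2021) showed that regret matching is tuning-free for one delayed learner on the simplex, and Grand-Clément and Kroer (2021) gave a Euclidean version without delays.

The second is **adaptivity**. Our main result, Theorem 6, replaces $2R$ in (1) by a comparator-dependent coefficient with leading term $\sqrt{2h(u)}$. It uses no knowledge of the gradients, delays or horizon. The tool is an aggregation rule over all learning rates whose prior moves with the observed regret. The closest multi-agent result, by van der Hoeven et al. (2022), needs $G$ and a delay bound and has a $\sqrt{\log T}$ factor. Lower bounds are given in Theorem 7.

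The third is **tracking**. Theorem 8 extends the guarantee to moving comparators, answering a question in the conclusion of Hsieh et al. (2022).

| Result | Regret bound | Side information per gradient |
|---|---|---|
| Theorem 2 | $(2R+D)\sqrt{\Lambda_T}$; $D\sqrt{\Lambda_T}$ on a Euclidean ball | one scalar |
| Proposition 3 | $2R\sqrt{\Lambda_T}+3DG(2\tau+1)$ | two scalars |
| Theorem 6 | $(H+7D^{3/5}H^{2/5})\sqrt{\Lambda_T}$ | $O(\log T)$ scalars, for a fixed domain and $h$ |
| Theorem 8 | $15\sqrt{(D^2+2DP)\Lambda_T}$ | $O(\log T)$ scalars and an identifier |

None of these algorithms uses $G$, $\tau$, $T$ or in-order delivery.

## 2. A Framework for Online Optimization with Arbitrary Feedback

### 2.1 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ in a norm $\|\cdot\|$. Let $h:\mathcal X\to[0,R^2]$ be continuous and $1$-strongly convex. Strong convexity at a midpoint gives $D\le2\sqrt2R$. Compactness costs nothing in comparison with (1): on an unbounded closed domain, run our algorithms on $\{h\le R^2\}$, which contains every comparator covered by (1).

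In round $t$, one agent plays $x_t\in\mathcal X$ and incurs a convex loss $f_t(x_t)$. The round produces a *message*. It consists of a subgradient $g_t\in\partial f_t(x_t)$ and side information, computed from $g_t$ and from what the agent stored when it played.

The agent active in round $t$ holds the messages of an arbitrary set $S_t\subseteq[t-1]=\{1,\dots,t-1\}$. A policy is *local* if each action depends only on the agent's identity, its own history and the messages it has received. In particular, agents do not know $t$. The maximum delay is at most $\tau$ if $[t-\tau-1]\subseteq S_t$ for all $t$.

The regret satisfies

$$
\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\sum_{t=1}^T\langle g_t,x_t-u\rangle .
$$

Our upper bounds control the right-hand side pathwise, so losses and feedback sets may be chosen adaptively.

### 2.2 The Lag and Constant Learning Rates

Write

$$
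a_t=\|g_t\|_*,\qquad w_t=\sum_{s\in S_t}a_s,\qquad \sigma_t^2=\sum_{s\in S_t}a_s^2,\qquad m_t=\sum_{s\in[t-1]\setminus S_t}a_s .
$$

The active agent knows $w_t$ and $\sigma_t$, but not $m_t$. Call two distinct rounds *concurrent* if neither uses the other's message. The cumulative lag is

$$
\Lambda_T=\sum_{t=1}^Ta_t(a_t+2m_t)=\sum_{t=1}^Ta_t^2+2\sum_{\{s,t\}\text{ concurrent}}a_sa_t .
$$

We assume $\Lambda_T>0$, since otherwise all gradients vanish. Following Hsieh et al. (2022), a reordering of the rounds is *faithful* if every $s\in S_t$ still precedes $t$. The second formula shows that faithful reorderings preserve $\Lambda_T$.

We use two facts from that paper (Appendix A and Section 3.3). First, the mirror map $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$ satisfies $\|Q(y)-Q(y')\|\le\|y-y'\|_*$. Second, for any vectors $g_t$, any sets $S_t$ and any constant $\eta>0$, the delayed dual averaging iterates $y_t^\eta=Q(-\eta\sum_{s\in S_t}g_s)$ satisfy

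$$
\sum_{t=1}^T\langle g_t,y_t^\eta-u\rangle\le\frac{h(u)}{\eta}+\frac{\eta\Lambda_T}{2}. \tag{2}
$$

The infimum of (2) over $\eta$ is $\sqrt{2h(u)\Lambda_T}$. This is our benchmark.

## 3. Smooth Potentials and the Lag

Let $(\mathcal V,|\cdot|)$ be a normed space. We call $\Phi:\mathcal V\to\mathbb R$ *$K$-smooth* if it has a linear Gâteaux derivative everywhere and

$$
\big|\Phi'(v)[q]-\Phi'(v')[q]\big|\le K\,|v-v'|\,|q|\qquad\text{for all }v,v',q\in\mathcal V .
$$

For $r_1,r_2,\dots\in\mathcal V$, put $v_S=\sum_{s\in S}r_s$. The next lemma is a delayed form of the classical potential argument for Blackwell's condition (Cesa-Bianchi and Lugosi, 2006, Chapter 2).

**Lemma 1.** *Let $\Phi$ be $K$-smooth with $\Phi(0)=0$. If $|r_t|\le a_t$ and $\Phi'(v_{S_t})[r_t]\le0$ for all $t$, then $\Phi(v_{[T]})\le K\Lambda_T/2$.*

**Proof.** For $\xi\in[0,1]$, the point $v_{[t-1]}+\xi r_t$ is within $m_t+\xi a_t$ of $v_{S_t}$. Hence

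$$
\Phi(v_{[t]})-\Phi(v_{[t-1]})=\int_0^1\Phi'(v_{[t-1]}+\xi r_t)[r_t]\,d\xi\le Ka_t\Big(m_t+\frac{a_t}2\Big).
$$

Sum over $t$. ∎

The lemma puts no condition on the sets $S_t$, but it requires one potential for all agents and all rounds. The remaining work is to construct potentials that carry out the tuning themselves.

## 4. Tuning without Assumptions on the Feedback

We seek local policies that never restart, take no input beyond $(\mathcal X,h)$, and have regret governed by $\Lambda_T$. We begin with the shortest messages.

### 4.1 Self-Tuning with One Scalar per Message

Attach the scalar $\langle g_t,x_t\rangle$ to $g_t$. A recipient then knows the affine function $r_t(x)=\langle g_t,x_t-x\rangle$. Given a continuous $\varphi:\mathcal X\to(0,\infty)$, the active agent plays

$$
x_t\in\arg\max_{x\in\mathcal X}\ \frac{\sum_{s\in S_t}\langle g_s,x_s-x\rangle}{\varphi(x)}. \tag{Ratio}
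$$

This rule needs only the running sums of $g_s$ and $\langle g_s,x_s\rangle$.

**Theorem 2.** *The following hold for every feedback pattern, every $T$ and every $u\in\mathcal X$.*

*(a) With $\varphi(x)^2=(R+h(x)/R)^2+2RD$, the policy (Ratio) satisfies*
$$\mathrm{Reg}_T(u)\le(2R+D)\sqrt{\Lambda_T}.$$

*(b) Suppose the norm is Euclidean and $\|x\|\le\rho$ on $\mathcal X$. With $\varphi(x)^2=\rho^2+\|x\|^2$, it satisfies*
$$\mathrm{Reg}_T(u)\le2\rho\sqrt{\Lambda_T}.$$

**Proof.** For an affine function $v$, define

$$
\Phi(v)=\max_{\alpha\ge0,\ x\in\mathcal X}\Big\{\alpha v(x)-\tfrac12\alpha^2\varphi(x)^2\Big\}=\frac12\max_{x\in\mathcal X}\frac{v(x)_+^2}{\varphi(x)^2}. \tag{3}
$$

In each case we exhibit a norm with $|r_t|\le a_t$ for which $\Phi$ is $K$-smooth, with $\Phi'(v)[q]=\alpha q(x)$ at any maximizer $(\alpha,x)$. Since $x_t$ is part of a maximizer for $v_{S_t}$ and $r_t(x_t)=0$, Lemma 1 then gives

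$$
v_{[T]}(u)\le\varphi(u)\sqrt{K\Lambda_T}. \tag{4}
$$

*Part (a).* Let $|q|=\max\{\mathrm{Lip}_{\mathcal X}(q),\ \max_{\mathcal X}|q(x)|/D\}$, so that $|r_t|\le a_t$. Set $K=1+D/(2R)$. For two pairs $(\alpha,x)$ and $(\alpha',x')$, put

$$
E=\alpha\alpha'\|x-x'\|^2+2RD(\alpha-\alpha')^2 .
$$

By Cauchy–Schwarz, every affine $q$ satisfies

$$
|\alpha q(x)-\alpha'q(x')|\le|q|\big(\min\{\alpha,\alpha'\}\|x-x'\|+D|\alpha-\alpha'|\big)\le|q|\sqrt{KE}. \tag{5}
$$

Next we show that the objective in (3) is strongly concave in the variables $(\alpha,\alpha x)$. We may assume $\alpha+\alpha'>0$. For $\xi\in(0,1)$, define

$$
\alpha_\xi=(1-\xi)\alpha+\xi\alpha',\qquad x_\xi=\frac{(1-\xi)\alpha x+\xi\alpha'x'}{\alpha_\xi}.
$$

Let $\Gamma,\Gamma',\Gamma_\xi$ be the values of $\alpha(R+h(x)/R)$ at the three pairs, and let $\bar\Gamma=(1-\xi)\Gamma+\xi\Gamma'$. Strong convexity and nonnegativity of $h$ give

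$$
\bar\Gamma-\Gamma_\xi\ge\frac{\xi(1-\xi)\alpha\alpha'\|x-x'\|^2}{2R\alpha_\xi},\qquad \bar\Gamma+\Gamma_\xi\ge2R\alpha_\xi .
$$

Multiply these inequalities and use $\bar\Gamma^2\le(1-\xi)\Gamma^2+\xi\Gamma'^2$. Since $\alpha^2\varphi(x)^2=\Gamma^2+2RD\alpha^2$, we obtain

$$
\alpha_\xi^2\varphi(x_\xi)^2\le(1-\xi)\alpha^2\varphi(x)^2+\xi\alpha'^2\varphi(x')^2-\xi(1-\xi)E .
$$

Now let $(\alpha,x)$ and $(\alpha',x')$ be maximizers for $v$ and $v'$. The quantity $\alpha_\xi v(x_\xi)$ is affine in $\xi$. Letting $\xi\to0$, we see that the objective for $v$ at $(\alpha,x)$ exceeds its value at $(\alpha',x')$ by at least $E/2$. Adding the symmetric inequality and applying (5),

$$
E\le\alpha(v-v')(x)-\alpha'(v-v')(x')\le|v-v'|\sqrt{KE}.
$$

Thus $\sqrt E\le\sqrt K|v-v'|$, and (5) yields $|\alpha q(x)-\alpha'q(x')|\le K|v-v'||q|$.

The difference $\Phi(v')-\Phi(v)$ lies between $\alpha(v'-v)(x)$ and $\alpha'(v'-v)(x')$, which differ by at most $K|v-v'|^2$. Hence $\Phi$ has the stated derivative and is $K$-smooth. The claim follows from (4), because

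$$
K\varphi(u)^2\le\Big(1+\frac D{2R}\Big)(4R^2+2RD)=(2R+D)^2 .
$$

*Part (b).* Represent $v(x)=c+\langle y,x\rangle$ by $(c/\rho,y)\in\mathbb R^{1+d}$, and let $|\cdot|$ be the Euclidean norm divided by $\sqrt2$. Then $|r_t|\le a_t$. Problem (3) maximizes $\langle v,\omega\rangle-\|\omega\|_2^2/2$ over the closed convex cone of points $\omega=\alpha(\rho,x)$. So $\nabla\Phi$ is the Euclidean projection onto this cone, and $K=2$. Apply (4) with $\varphi(u)^2\le2\rho^2$. ∎

### 4.2 Keeping the Leading Term of AdaDelay-Dist

By Theorem 7 below, the coefficient $2R$ cannot in general be kept without an additive term. If such a term is accepted, in-order delivery and the parameter $\beta$ are still unnecessary.

Attach both $\langle g_t,x_t\rangle$ and $\lambda_t$ to $g_t$, where

$$
\lambda_t=\max\Big\{0,\ \max_{s\in S_t}\lambda_s,\ \max_{x\in\mathcal X}\frac{v_{S_t}(x)}{R^2+h(x)}\Big\},\qquad x_t\in\arg\max_{x\in\mathcal X}\{v_{S_t}(x)-\lambda_th(x)\}. \tag{6}
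$$

This is delayed dual averaging with learning rate $1/\lambda_t$. Let

$$
L_T=\max_{t\le T}\Big(a_t+\sum_{s\le T\text{ concurrent with }t}a_s\Big).
$$

**Proposition 3.** *For every feedback pattern and every $u\in\mathcal X$, policy (6) satisfies*
$$\mathrm{Reg}_T(u)\le2R\sqrt{\Lambda_T}+3DL_T.$$

The proof is in Appendix A. Under the assumptions of (1), we have $L_T\le G(2\tau+1)$. The additive term is therefore at most three times that of (1) with the best $\beta$. When $D<2\sqrt2R/3$, the bound is strictly below (1) for every $\beta$. This is the case for the entropic regularizer on a simplex with at least $91$ vertices.

### 4.3 Adaptation to the Best Learning Rate in Hindsight

Suppose the active agent can compute a proposal $x_t^z\in\mathcal X$ for each $z\in\mathbb R$, measurably in $z$. In our applications, $e^z$ is proportional to an inverse learning rate. A fixed prior on $z$ gives vanishing weight to the relevant proposals as $\Lambda_T$ tends to $0$ or $\infty$. We therefore let the data determine the center of the prior.

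Consider the probability density $p(z)=1/(2\pi\cosh(z/2))$. It satisfies $|p'|\le p/2$ and $|p''|\le p/4$. For a bounded measurable $v:\mathbb R\to\mathbb R$, let

$$
N(v,\ell)=\int v(z)_+^2\,p(z-\ell)\,dz .
$$

If $v\le0$ almost everywhere, set $\lambda(v)=0$. Otherwise, $\ell\mapsto\ln N(v,\ell)-2\ell$ has derivative in $[-5/2,-3/2]$. Hence there is a unique $\ell(v)$ with

$$
N(v,\ell(v))=e^{2\ell(v)},
$$

and we set $\lambda(v)=e^{\ell(v)}$.

The message of round $t$ now carries the function $r_t(z)=\langle g_t,x_t-x_t^z\rangle/D$. With $v=v_{S_t}$, the active agent plays

$$
x_t=\frac{\int x_t^z\,v(z)_+\,p(z-\ell(v))\,dz}{\int v(z)_+\,p(z-\ell(v))\,dz}, \tag{Mix}
$$

or any point of $\mathcal X$ if $\lambda(v)=0$.

**Proposition 4.** *For every feedback pattern, (Mix) satisfies*

$$
\int\Big(\sum_{t=1}^T\langle g_t,x_t-x_t^z\rangle\Big)_+^2\,p\big(z-\ln(2\sqrt{\Lambda_T})\big)\,dz\le4D^2\Lambda_T. \tag{7}
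$$

*Consequently, for every $k\ge1$ and $\delta\in(0,1]$, some $z$ within $\delta$ of $z^*=\ln(\sqrt{\Lambda_T}/k)$ satisfies*

$$
\sum_{t=1}^T\langle g_t,x_t-x_t^z\rangle\le4.6\,D\,k^{1/4}\delta^{-1/2}\sqrt{\Lambda_T}. \tag{8}
$$

**Proof.** Appendix B shows that $\Phi=\lambda^2/2$ is $4$-smooth in the supremum norm. It also shows that $\Phi'(v)=0$ if $\lambda(v)=0$, and that otherwise $\Phi'(v)[q]$ is a positive multiple of $\int v(z)_+q(z)p(z-\ell(v))\,dz$.

Thus (Mix) ensures $\Phi'(v_{S_t})[r_t]=0$. Since $|r_t|\le a_t$, Lemma 1 gives $\lambda(v_{[T]})\le2\sqrt{\Lambda_T}$. The function $e^{-2\ell}N(v_{[T]},\ell)$ is nonincreasing in $\ell$, so it is at most $1$ at $\ell=\ln(2\sqrt{\Lambda_T})$. This is (7).

For $|z-z^*|\le\delta$, the density in (7) equals $\sqrt y/(\pi(1+y))$ with $y=e^{z-z^*}/(2k)\le e/2$. This interval therefore has probability at least

$$
\frac{2\delta}{\pi\sqrt{2k}\,(1+e/2)}\ge\frac{0.19\,\delta}{\sqrt k}.
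$$

As $0.19\cdot4.6^2>4$, the failure of (8) on the whole interval would contradict (7). ∎

To keep messages finite, each agent will compute only the proposals in a window determined by $w_t$ and $\sigma_t$. The next lemma controls the cost of this truncation.

**Lemma 5.** *For every $\theta\ge0$, we have $\sum_{t\le T:\,w_t\le\theta}a_t\le\sqrt{\Lambda_T}+2\theta$.*

**Proof.** Call the sum $W$. Since $\sum_{s<t}a_s=m_t+w_t$,

$$
W^2\le\sum_{t:\,w_t\le\theta}a_t(a_t+2m_t+2w_t)\le\Lambda_T+2\theta W .
$$

Solving this quadratic inequality gives the claim. ∎

Let $\kappa=\max\{1,\sqrt2R/D\}$, and let $\hat z$ be the multiple of $\kappa^{-3/10}$ nearest to $z$. We use the proposals

$$
x_t^z=\begin{cases}Q\big(-De^{-\hat z}\sum_{s\in S_t}g_s\big)&\text{if }\sigma_t/(3\kappa)\le e^z\le6w_t,\\ Q(0)&\text{otherwise.}\end{cases} \tag{9}
$$

Because $w_t\le\sqrt t\,\sigma_t$, the function $r_t$ is a step function with $O(\kappa^{3/10}\ln(2\kappa t))$ pieces. All integrals in (Mix) are then finite sums of increments of $\frac2\pi\arctan e^{z/2}$, the primitive of $p$. Finding $\ell(v)$ is a monotone root search in one variable.

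**Theorem 6 (main result).** *Run (Mix) with the proposals (9). For every feedback pattern, every $T$ and every $u\in\mathcal X$,*

$$
\mathrm{Reg}_T(u)\le\big(H+7D^{3/5}H^{2/5}\big)\sqrt{\Lambda_T},\qquad H=\max\big\{D,\sqrt{2h(u)}\big\}.
$$

The bound never exceeds $8H\sqrt{\Lambda_T}$. As $h(u)/D^2\to\infty$, it equals $(1+o(1))\sqrt{2h(u)\Lambda_T}$, uniformly over horizons, gradients and feedback patterns.

**Proof.** Put $k=H/D\in[1,\kappa]$ and $\delta=k^{-3/10}$. Take $z$ from Proposition 4, and let $\eta=De^{-\hat z}$. Then $|\hat z-z|\le\delta/2$ and $|\hat z-z^*|\le3\delta/2$. Decompose

$$
\sum_t\langle g_t,x_t-u\rangle=\underbrace{\sum_t\langle g_t,x_t-x_t^z\rangle}_{(a)}+\underbrace{\sum_t\langle g_t,x_t^z-y_t^\eta\rangle}_{(b)}+\underbrace{\sum_t\langle g_t,y_t^\eta-u\rangle}_{(c)} .
$$

*Term (a).* By (8), this is at most $4.6\,Dk^{2/5}\sqrt{\Lambda_T}$.

*Term (b).* We have $e^z\ge\sqrt{\Lambda_T}/(ek)\ge\sigma_t/(3\kappa)$ for all $t\le T$. So $x_t^z\ne y_t^\eta$ only if $w_t<e^z/6$. In that case, nonexpansiveness of $Q$ gives

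$$
\|x_t^z-y_t^\eta\|\le\eta w_t\le D\sqrt e/6 .
$$

By Lemma 5 and $e^z\le e\sqrt{\Lambda_T}$,

$$
(b)\le\frac{D\sqrt e}{6}\Big(1+\frac e3\Big)\sqrt{\Lambda_T}\le0.53\,D\sqrt{\Lambda_T}.
$$

*Term (c).* For $\delta\le1$ we have $\cosh(3\delta/2)\le1+1.36\,\delta^2$. Together with (2), this gives

$$
(c)\le\frac{H^2}{2\eta}+\frac{\eta\Lambda_T}2=H\sqrt{\Lambda_T}\cosh(\hat z-z^*)\le\big(H+1.36\,Dk^{2/5}\big)\sqrt{\Lambda_T}.
$$

Add the three bounds, using $k\ge1$ and $Dk^{2/5}=D^{3/5}H^{2/5}$. ∎

### 4.4 The Necessity of the Diameter and of the Leading Constant

**Theorem 7.**

*(a) Let $\mathcal X$ be convex, possibly unbounded. Suppose a deterministic local policy for an infinite pool of agents guarantees $\mathrm{Reg}_T(u)\le C(u)\sqrt{\Lambda_T}$, with $C(u)<\infty$, for all $u\in\mathcal X$, all $T$, all activation and feedback patterns, and all linear losses with $\|g_t\|_*=1$. Then*
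$$C(u)\ge\|u-u'\|\qquad\text{for all }u,u'\in\mathcal X.$$

*(b) Let $\mathcal X$ be the simplex in $\mathbb R^d$ with the $\ell_1$ norm, and fix $\tau\ge0$. Suppose a policy guarantees $\max_u\mathrm{Reg}_T(u)\le C_d\sqrt{\Lambda_T}$ for all $T$, all linear losses and all patterns with maximum delay $\tau$. Then $C_d\ge(1-o(1))\sqrt{2\ln d}$ as $d\to\infty$.*

**Proof.** (a) Choose $g$ with $\|g\|_*=1$ and $\langle g,u-u'\rangle=\|u-u'\|$, and fix $\varepsilon>0$. Every agent will be activated at most once, and will receive its messages just before it acts.

After $n$ rounds, call an unused agent *committed* if, given the messages of $[n]$, it would play a point $x$ with $\langle g,x-u'\rangle\le\varepsilon$. As long as only finitely many unused agents are committed, activate an uncommitted one, with $S_{n+1}=[n]$ and loss $\langle g,\cdot\rangle$. This phase must end, because it produces $\mathrm{Reg}_n(u')\ge\varepsilon n$ and $\Lambda_n=n$.

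Hence, for some $n$, infinitely many agents are committed. Activate $B$ of them, each with feedback set $[n]$ and loss $-\langle g,\cdot\rangle$. By locality, these activations do not affect one another. Each adds at least $\|u-u'\|-\varepsilon$ to the regret against $u$, while $\Lambda_{n+B}=n+B^2$. Let $B\to\infty$, and then $\varepsilon\to0$.

(b) We use the standard blocking construction (Weinberger and Ordentlich, 2002). Form $n$ blocks of $\tau+1$ rounds, each round seeing exactly the earlier blocks. Throughout block $j$, use one gradient $\epsilon_j$, drawn independently and uniformly from $\{-1,1\}^d$.

Then $\Lambda_T=n(\tau+1)^2$ and the agents' expected loss is zero. Therefore $C_d\ge n^{-1/2}\,\mathbb E\max_i\sum_{j\le n}\epsilon_{j,i}$. As $n\to\infty$, this tends to the expected maximum of $d$ independent standard Gaussians, which is $(1-o(1))\sqrt{2\ln d}$ (Cesa-Bianchi and Lugosi, 2006, Lemmas A.11 and A.12). ∎

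On a Euclidean ball of radius $\rho$, part (a) and Theorem 2(b) show that the best constant $C$ in a uniform bound $C\sqrt{\Lambda_T}$ is **exactly $2\rho$**. For $h=\|\cdot\|^2/2$ we have $2R=\sqrt2\rho<2\rho$, so the additive term in Proposition 3 cannot simply be deleted. Part (a) also gives $C(u)\ge D/2$ at every comparator, which accounts for the diameter in the definition of $H$.

On the simplex, take $h(x)=\ln d+\sum_ix_i\ln x_i$. Theorem 6 gives $(1+o(1))\sqrt{2\Lambda_T\ln d}$, which matches part (b). The leading term of (1) is $2\sqrt{\Lambda_T\ln d}$.

## 5. A Variant for Moving Comparators

In this section the norm is Euclidean. To follow a moving target, agents must order their gradients, although they do not know when these were produced. We use a weighted version of the logical clock of Lamport (1978).

Messages with $g_t=0$ are ignored. Every other message carries a distinct identifier, such as the agent's name and a private counter, and the stamp

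$$
c_t=\max\Big\{w_t,\ \max_{s\in S_t}(c_s+a_s)\Big\}.
$$

Order messages by stamp, breaking ties by identifier. Fix $x_0\in\mathcal X$. Let $\bar y_t^\eta$ be the result of projected gradient descent with step $\eta$, started at $x_0$ and run through $(g_s)_{s\in S_t}$ in this order.

With $\hat z$ now the integer nearest to $z$, define

$$
x_t^z=\begin{cases}\bar y_t^{\,\eta}\ \text{ with }\eta=De^{-\hat z}&\text{if }w_t>0\text{ and }\sigma_t^2/w_t\le e^z\le w_t,\\ x_0&\text{otherwise.}\end{cases} \tag{10}
$$

The window in $z$ has length at most $\ln t$, so $r_t$ has $O(\ln(2t))$ pieces.

**Theorem 8.** *Run (Mix) with the proposals (10). For every feedback pattern and all $u_1,\dots,u_T\in\mathcal X$, with $P=\sum_{t=2}^T\|u_t-u_{t-1}\|$,*

$$
\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\le15\sqrt{(D^2+2DP)\,\Lambda_T}.
$$

**Proof.** Delete the rounds with $g_t=0$. This changes neither the linearized regret nor the lag, and it does not increase $P$. Now $s\in S_t$ implies $c_s<c_t$, so the stamp order is faithful.

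*Step 1: transferring the comparator to the logical clock.* Let $A_t=\sum_{s<t}a_s$. By induction, $w_t\le c_t\le A_t$. Define $j(t)\le t$ by $A_{j(t)}\le c_t<A_{j(t)+1}$, and set $u'_t=u_{j(t)}$. The index $j(t)$ is nondecreasing along the stamp order, so $(u'_t)$ has path length at most $P$ in that order. We claim that

$$
\sum_ta_t\|u_t-u_t'\|\le2\sqrt{DP\Lambda_T}. \tag{11}
$$

Fix $\theta>0$. The rounds with $a_t+m_t>\theta$ have $\sum a_t\le\Lambda_T/\theta$, so they contribute at most $D\Lambda_T/\theta$.

Every other round satisfies $A_{t+1}\le c_t+\theta$. For these rounds, bound $\|u_t-u'_t\|$ by the sum of $\|u_i-u_{i-1}\|$ over $j(t)<i\le t$. Each such $i$ has $c_t<A_i\le A_t$, and hence

$$
[A_t,A_{t+1})\subseteq[A_i,A_i+\theta).
$$

The intervals on the left are disjoint and have lengths $a_t$. So each increment $\|u_i-u_{i-1}\|$ is counted with total weight at most $\theta$, and these rounds contribute at most $\theta P$. Taking the infimum over $\theta$ proves (11).

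*Step 2: a fixed learning rate.* Let $H^2=D^2+2DP$. Run projected gradient descent through all gradients in stamp order. Write $\tilde y_t$ and $\tilde y_t^+$ for its iterates just before and just after processing $g_t$. As in Zinkevich (2003),

$$
\langle g_t,\tilde y_t-u'_t\rangle\le\frac{\|\tilde y_t-u'_t\|^2-\|\tilde y_t^+-u'_t\|^2}{2\eta}+\frac{\eta a_t^2}{2}.
$$

Squared distances are $2D$-Lipschitz in the comparator, so the first terms sum to at most $H^2/(2\eta)$.

The run defining $\bar y_t^\eta$ omits some steps of the run defining $\tilde y_t$. A shared step does not increase the distance between the two runs, and an omitted step $s$ increases it by at most $\eta a_s$. Thus $\|\bar y_t^\eta-\tilde y_t\|\le\eta m_t'$, where $m'_t$ is $m_t$ computed in the stamp order. Since this order preserves the lag, adding (11) gives

$$
\sum_t\langle g_t,\bar y_t^\eta-u_t\rangle\le\frac{H^2}{2\eta}+\frac{\eta\Lambda_T}2+\sqrt2\,H\sqrt{\Lambda_T}. \tag{12}
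$$

*Step 3: aggregation.* Take $z$ from Proposition 4 with $k=H/D$ and $\delta=1$. The regret against the proposals $x_t^z$ is at most $4.6H\sqrt{\Lambda_T}$. For $\eta=De^{-\hat z}$, the right-hand side of (12) is at most $(\cosh\frac32+\sqrt2)H\sqrt{\Lambda_T}$.

If $z$ lies outside the window of round $t$, then

$$
w_t\le\max\{e^z,\ \Lambda_Te^{-z}\}\le ek\sqrt{\Lambda_T}.
$$

By Lemma 5, replacing $\bar y_t^\eta$ by $x_0$ in those rounds costs at most $(1+2e)H\sqrt{\Lambda_T}$. Finally, $4.6+\cosh\frac32+\sqrt2+1+2e<15$. ∎

Without delays, this bound is $O(G\sqrt{(D^2+DP)T})$, which has the order of the lower bound of Zhang et al. (2018).

## 6. Discussion

### 6.1 Related Work

**A single learner with delays.** Lag-dependent bounds go back to McMahan and Streeter (2014) and Joulani et al. (2016). Flaspohler et al. (2021) give two methods close to ours. Their DORM algorithm is tuning-free on the simplex and is the model for Section 4.1. Their AdaHedgeD tunes regularization from observed performance, as AdaHedge does (de Rooij et al., 2014). Proposition 3 combines this idea with the faithful permutations of Hsieh et al. (2022). Ryabchenko et al. (2026) adapt to unknown delays, and Qiu, Jacobsen et al. (2026) obtain dynamic regret bounds under delays. In all these works, the learner knows which of its rounds are still outstanding. Our agents do not.

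**Several agents.** Van der Hoeven et al. (2022) treat unbounded Euclidean domains and obtain constant regret against the origin, given bounds on gradients and delays. Theorem 7(a) rules out constant regret at a comparator, alongside $O(\sqrt{\Lambda_T})$ regret elsewhere, once feedback is arbitrary. Qiu, Zhang and Achddou (2026) handle unknown delays in a different model, where agents act in common rounds and gossip over a fixed network.

**Potentials and aggregation.** The lifting to a cone in (3) follows Abernethy et al. (2011). Without delays, the rule in Theorem 2(b) is the conic Blackwell algorithm of Grand-Clément and Kroer (2021). Our additions there are the multi-agent bound, its exact optimality, and the construction for general regularizers. Mixing over learning rates is familiar from Koolen and van Erven (2015) and Zhang et al. (2018). Determining a scale by an implicit equation appears in NormalHedge (Chaudhuri et al., 2009). In (Mix), that equation also translates the prior, which makes the cost of aggregation independent of the location of $\ln\Lambda_T$.

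### 6.2 Scope of the Guarantees

Our lower bounds concern guarantees expressed through $\Lambda_T$. We do not claim optimality for each individual feedback pattern. The improvement of the leading constant in Theorem 6 is asymptotic in $h(u)/D^2$. For moderate $R/D$, Theorem 2 gives the better uniform constant. The policy of Theorem 8 stores and replays gradients, so it needs more memory and computation than the static policies.

## 7. Concluding Remarks

Regret of order $R\sqrt{\Lambda_T}$ is attainable by local policies for every feedback pattern and every scale of gradients. Bounded delays, in-order delivery and the additive term in (1) can all be dropped, and the guarantee extends to comparator-dependent and dynamic bounds.

Two questions remain. We do not know whether the correction in Theorem 6 can be reduced to $O(D\sqrt{\Lambda_T})$. We have also not treated the collective regret of Hsieh et al. (2022), which requires control of the disagreement between agents.

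## Appendix A. Proof of Proposition 3

Sort the rounds by $\lambda_t$, breaking ties by time. If $s\in S_t$, then $\lambda_s\le\lambda_t$ and $s<t$, so this order is faithful. Relabel the rounds accordingly. The quantities $\Lambda_T$ and $L_T$ are unchanged, $\lambda_t$ is nondecreasing, and $a_t+m_t\le L_T$.

Define

$$
F(v,\lambda)=\max_{x\in\mathcal X}\{v(x)-\lambda h(x)\},\qquad \Delta_t=F(v_{[t]},\lambda_t),\qquad\Delta_0=0 .
$$

Since $|r_s(x)|\le Da_s$ on $\mathcal X$,

$$
|\Delta_t-F(v_{S_t},\lambda_t)|\le DL_T. \tag{13}
$$

By (6), $F(v_{S_t},\lambda_t)\le R^2\lambda_t$. Hence $Z_t=(\Delta_t-DL_T)_+$ satisfies $Z_t\le R^2\lambda_t$.

Suppose that $Z_t>Z_{t-1}$. Then $\lambda_t>0$. The maximizer $x(\xi)$ defining $F(v_{[t-1]}+\xi r_t,\lambda_t)$ is within $(m_t+\xi a_t)/\lambda_t$ of $x_t$, by nonexpansiveness of $Q$. The derivative of this expression in $\xi$ is $\langle g_t,x_t-x(\xi)\rangle$. Also $F(v_{[t-1]},\lambda_t)\le\Delta_{t-1}$, because $h\ge0$. Integrating over $\xi\in[0,1]$ gives

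$$
Z_t-Z_{t-1}\le\Delta_t-\Delta_{t-1}\le\frac{a_t(a_t+2m_t)}{2\lambda_t}.
$$

Multiplying by $Z_t+Z_{t-1}\le2R^2\lambda_t$, we obtain

$$
Z_t^2-Z_{t-1}^2\le R^2a_t(a_t+2m_t).
$$

This inequality also holds when $Z_t\le Z_{t-1}$. Summing it yields $\Delta_t\le R\sqrt{\Lambda_T}+DL_T$ for all $t\le T$.

If $\lambda_T>0$, let $t$ be the first round with $\lambda_t=\lambda_T$. The last term of the maximum in (6) is then attained, so $F(v_{S_t},\lambda_t)=R^2\lambda_T$. By (13),

$$
R^2\lambda_T\le R\sqrt{\Lambda_T}+2DL_T .
$$

This is trivially true if $\lambda_T=0$. Therefore

$$
v_{[T]}(u)\le\Delta_T+\lambda_Th(u)\le2R\sqrt{\Lambda_T}+3DL_T. \qquad∎
$$

## Appendix B. Smoothness of the Aggregation Potential

Fix bounded measurable functions $v,\omega,q$ with $\sup|\omega|\le1$ and $\sup|q|\le1$. Let $v_\xi=v+\xi\omega$. The set $O=\{\xi:N(v_\xi,0)>0\}$ is open.

**The derivative.** The function $N(v_\xi,\ell)$ is continuously differentiable in $(\xi,\ell)$. On $O$, the implicit function theorem shows that $\ell=\ell(v_\xi)$ is continuously differentiable. Write $\lambda=e^\ell$ and

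$$
d\mu=p(z-\ell)\,dz,\qquad\psi(z)=-\frac{p'(z-\ell)}{p(z-\ell)},\qquad b=\frac{\partial_\ell N}{N}=\frac{\int(v_\xi)_+^2\,\psi\,d\mu}{\int(v_\xi)_+^2\,d\mu}.
$$

Both $|\psi|$ and $|b|$ are at most $1/2$. Moreover, $\int(v_\xi)_+\,d\mu\le\lambda$ by Cauchy–Schwarz.

Let a dot denote differentiation in $\xi$. Differentiating $N=e^{2\ell}$ gives

$$
(2-b)\lambda^2\dot\ell=2\int(v_\xi)_+\,\omega\,d\mu .
$$

In particular, $|\dot\ell|\le4/(3\lambda)$. The same computation in the direction $q$ yields

$$
J(\xi):=\Phi'(v_\xi)[q]=\frac2{2-b}\,I,\qquad I=\int(v_\xi)_+\,q\,d\mu,\qquad |I|\le\lambda .
$$

If $\lambda(v^0)=0$, then $v^0\le0$ almost everywhere, so $\lambda(v')\le\sup|v'-v^0|$ for every $v'$. Hence $\Phi'(v^0)=0$. Together with $|J|\le4\lambda/3$ on $O$, this shows that $J$ is continuous on $\mathbb R$ and vanishes outside $O$.

**Variation of the derivative.** On $O$, the function $I$ is locally Lipschitz. Since $(v_\xi)_+$ is $1$-Lipschitz in $\xi$ and $|p'|\le p/2$, almost everywhere

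$$
|\dot I|\le1+\tfrac12\lambda|\dot\ell|\le\tfrac53 .
$$

The function $b$ is continuously differentiable on $O$. At fixed $\ell$, its partial derivative in $\xi$ is

$$
\frac2{\lambda^2}\int(v_\xi)_+\,\omega\,(\psi-b)\,d\mu .
$$

Because $b$ is the mean of $\psi$ under the weights $(v_\xi)_+^2\,d\mu$,

$$
\int(v_\xi)_+^2(\psi-b)^2\,d\mu\le\int(v_\xi)_+^2\,\psi^2\,d\mu\le\frac{\lambda^2}4 .
$$

By Cauchy–Schwarz, that partial derivative is at most $1/\lambda$ in absolute value. Also

$$
|\partial_\ell b|=\Big|\frac{\partial_\ell^2N}N-b^2\Big|\le\frac14+\frac14=\frac12 .
$$

Therefore $|\dot b|\le1/\lambda+|\dot\ell|/2\le5/(3\lambda)$. Almost everywhere on $O$, we obtain

$$
|\dot J|\le\frac2{2-b}|\dot I|+\frac{2}{(2-b)^2}|\dot b|\,|I|\le\frac43\cdot\frac53+\frac89\cdot\frac53=\frac{100}{27}<4 .
$$

Thus $J$ is $4$-Lipschitz on each component of $O$. It is continuous and zero elsewhere, so it is $4$-Lipschitz on $\mathbb R$. Hence $\Phi$ is $4$-smooth. ∎
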